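\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\hq}{\hat q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Gradient Descent for Deep Matrix Factorization:\\ Arbitrary Ground Truths and Sharp Convergence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep matrix factorization is a basic model for the implicit bias of gradient descent. Chou, Gieshoff, Maly and Rauhut described its dynamics for symmetric ground truths when the $N$ factors start at multiples of the identity of small size $\alpha$. We remove the symmetry assumption for every depth $N\ge3$. From their perturbed initialization, gradient descent with a step size independent of $\alpha$ converges to every ground truth. It needs an order of $\alpha^{2-N}$ iterations, which is optimal. No genericity is assumed, and the constants do not depend on the singular vectors. Apart from a number of iterations that is bounded independently of $\alpha$, the iterates are close to partial singular value expansions of the ground truth, whose rank never decreases. For symmetric ground truths and identical initialization, we prove convergence up to the exact step size threshold and determine the recovery time of a positive eigenvalue up to an additive constant.
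\end{abstract}

\section{Introduction}

An overparametrized network can fit its data in many ways, and the training algorithm decides which models are visited. Linear networks are the simplest case in which this implicit bias can be studied rigorously. When they are initialized near zero, gradient descent is observed to pass through matrices of low rank.

We work with the matrix factorization problem. Given a ground truth $\Wh\in\R^{n\times n}$, let $W=W_N\cdots W_1$ with $W_j\in\R^{n\times n}$, and consider
\begin{equation}\label{eq:GD}
\mathcal L=\tfrac12\|W-\Wh\|_F^2,\qquad W_j(k+1)=W_j(k)-\eta\nabla_{W_j}\mathcal L(W_1(k),\dots,W_N(k)),
\end{equation}
started at
\begin{equation}\label{eq:init}
W_1(0)=(\alpha-\beta)I,\qquad W_2(0)=\dots=W_N(0)=\alpha I .
\end{equation}
The initialization is called \emph{identical} if $\beta=0$ and \emph{perturbed} if $0<\beta\le\alpha$.

Chou, Gieshoff, Maly and Rauhut \cite{CGMR} analyzed this iteration for symmetric $\Wh$. They showed that identical initialization recovers the positive part of $\Wh$, that a small perturbation recovers all of $\Wh$, and that the effective rank of the iterates forms plateaus. Their proofs diagonalize all factors simultaneously. The first open problem they list is the extension to non-symmetric and rectangular ground truths.

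Without symmetry the iteration does not decouple, because the singular vectors of $W(k)$ rotate. For the gradient flow, convergence still follows from the conservation of the imbalances $W_{j+1}^\top W_{j+1}-W_jW_j^\top$, which keeps $W_2,\dots,W_N$ invertible. The conserved margin is only of size $\alpha^2$, however, and gradient descent can change the imbalances by an amount of order $\eta$. This argument therefore needs $\eta\lesssim\alpha^2$, while the low-rank bias appears as $\alpha\to0$.

\subsection{Contribution and Outline}

Our contributions are as follows; see also Table~\ref{tab}.
\begin{enumerate}
\item We sharpen the step size and the convergence time in \cite[Theorem 1.1]{CGMR}.
\item We prove convergence from the perturbed initialization for every ground truth, with a step size independent of $\alpha$ and in time of optimal order. This is our main result.
\item We show that the bias towards low rank persists without symmetry.
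\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Ground truth & Perturbation & Step size & Iterations\\ \hline
\cite{CGMR} & symmetric & $\beta/\alpha$ small & independent of $\alpha$ & $O(\alpha^{1-N})$\\ \hline
\cite{WWM}, rescaled & arbitrary & $\beta=\alpha$ & $O(\alpha^{4N+2})$ & $O(\alpha^{-6N})$\\ \hline
\textbf{This paper} & \textbf{arbitrary} & $0<\beta\le\alpha$ & \textbf{independent of} $\alpha$ & $\Theta(\alpha^{2-N})$\\ \hline
\end{tabular}
\caption{Guarantees for the perturbed initialization as $\alpha\to0$, with $N\ge3$, $\beta/\alpha$, $\Wh$ and the accuracy fixed.}
\label{tab}
\end{table}

\noindent\textbf{I. Sharp step size and time for identical initialization.} Put $\ell(z)=\frac1{\ln(1+z)}-\frac1z$ and $\ell(0)=\frac12$.

\begin{theorem}\label{thm:id}
Let $N\ge2$, $\alpha,\eta>0$ and $\beta=0$. Let $\Wh=V\diag(\lambda_i)V^\top$ with $V$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n$, and put $\Wh_+=V\diag((\lambda_i)_+)V^\top$.
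\begin{enumerate}[label=(\alph*)]
\item If $\eta\alpha^{N-2}(\alpha^N-\lambda_n)<1$ and
\begin{equation}\label{eq:threshold}
\eta N(\lambda_1)_+^{2-\frac2N}\le2,
\end{equation}
then $W(k)\to\Wh_+$. If \eqref{eq:threshold} fails, then $W(k)\to\Wh_+$ for at most countably many $\alpha$.
\item Suppose that $\lambda=\lambda_i>\alpha^N$, $h:=\eta\lambda^{2-\frac2N}\le\frac1{2N}$ and $0<\varepsilon<1-\alpha^N/\lambda$. Then $|(V^\top W(k)V)_{ii}-\lambda|\le\varepsilon\lambda$ holds exactly for $k\ge T$, where
\begin{equation}\label{eq:time}
T=\frac1\eta\int_\alpha^{((1-\varepsilon)\lambda)^{1/N}}\!\!\frac{dy}{y^{N-1}(\lambda-y^N)}+\frac{a_0}N\ln\frac{(1-\varepsilon)\lambda}{\alpha^N}-a_1\ln\frac{1-\alpha^N/\lambda}{\varepsilon}+O_N(1).
\end{equation}
Here $a_1=\ell(-Nh)$, while $a_0=\ell(h)$ for $N=2$ and $a_0=\frac{N-1}2$ for $N\ge3$. The last term is bounded by a constant that depends only on $N$.
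\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis $\eta<((3N-2)\max(\alpha,\|\Wh\|^{1/N})^{2N-2})^{-1}$ of \cite[Theorem 1.1]{CGMR} implies all of the step size conditions above. For positive semidefinite $\Wh$ and $\alpha^N<\lambda_1$, the first condition in (a) follows from \eqref{eq:threshold}, and the range of step sizes grows by the factor $6-4/N$. The integral in \eqref{eq:time} is the time taken by the gradient flow. The bound in \cite{CGMR} contains a discretization term of order $(\lambda/\alpha^N)^{1-1/N}$, which dominates as $\alpha\to0$ and was suspected there to be an artefact. By \eqref{eq:time}, the true correction is logarithmic.
\end{remark}

\noindent\textbf{II. Recovery of arbitrary ground truths.} We allow a neighborhood of \eqref{eq:init}, and orthogonal matrices in place of the identity.

\begin{theorem}\label{thm:main}
Let $N\ge3$, $0<\beta\le\alpha\le1$, and let $\Wh\in\R^{n\times n}$ be any nonzero matrix. There are $\eta_0,c_0,C_0>0$, depending only on $N$, $n$, the ratio $\beta/\alpha$ and the singular values of $\Wh$, with the following property. Let $0<\eta\le\eta_0$, and suppose that
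\begin{equation}\label{eq:init2}
\|W_1(0)-(\alpha-\beta)O_1\|\le\eta_0\alpha,\qquad\|W_j(0)-\alpha O_j\|\le\eta_0\alpha\quad(j\ge2)
\end{equation}
for some orthogonal $O_1,\dots,O_N$. Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|W(k)-\Wh\|_F\le C_0\exp\big(-c_0(\eta k-C_0\alpha^{2-N})_+\big)+C_0\alpha^N\exp\big(-c_0\alpha^{2N-2}\eta k\big).
\end{equation}
The second term can be omitted if $\Wh$ is invertible. Conversely, $\|W(k)\|\le(3\alpha)^N$ whenever $\eta k\le c_0\alpha^{2-N}$.
\end{theorem}

\begin{remark}
There is no exceptional set of ground truths. Repeated or vanishing singular values and negative determinants are allowed, and rectangular matrices are covered by padding with zeros. The constants are not explicit, and $N=2$ is not covered. In these two respects the result of \cite{CGMR} remains stronger for symmetric $\Wh$.
\end{remark}

\noindent\textbf{III. Implicit bias without symmetry.} A \emph{truncation} of $\Wh$ is the sum of a subset, possibly empty, of the rank-one terms in some singular value decomposition of $\Wh$.

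\begin{theorem}\label{thm:bias}
The constants in Theorem~\ref{thm:main} can be chosen so that the following also holds.
\begin{enumerate}[label=(\alph*)]
\item The singular values satisfy $\sigma_a(W(k))\le C_0\big(\sigma_a(W(k'))+\alpha^N\big)$ for all $a$ and all $k\le k'$.
\item Let $\alpha^N\le\varepsilon\le c_0$. For all $k$ outside a set of at most $C_0/(\eta\varepsilon)$ iterations, there is a truncation $M_k$ of $\Wh$ with $\|W(k)-M_k\|_F\le C_0\varepsilon$. The rank of $M_k$ is non-decreasing along these $k$.
\end{enumerate}
\end{theorem}

Convergence takes an order of $\alpha^{2-N}/\eta$ iterations, so the exceptional iterations form a vanishing fraction as $\alpha\to0$. Theorems~\ref{thm:id} and~\ref{thm:main} are proved in Sections~\ref{sec:id} and~\ref{sec:pert}, and Theorem~\ref{thm:bias} in Section~\ref{sec:bias}. Section~\ref{sec:disc} lists open problems.

\subsection{Related Work}

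Wang and Chou \cite{WC} continue \cite{CGMR} with conditions for non-empty plateaus and with stability under noise, again for symmetric matrices. For identity initialization and positive definite targets, see \cite{BHL}. The threshold \eqref{eq:threshold} is known as the limit of local stability; see \cite{NS}, \cite[Lemma B.1]{CGMR} and the study of finite steps in \cite{Hof}. The point of Theorem~\ref{thm:id}(a) is global convergence on the whole range, at every depth.

The conservation of the imbalances is due to \cite{ACH,DHL}, and it yields convergence of the flow from imbalanced initializations \cite{MVM}. The closest result to Theorem~\ref{thm:main} for arbitrary targets is that of Wu, Wang and Ma \cite{WWM}. They set one outer factor to zero and bound the drift of the imbalances in norm, which after rescaling gives the entry in Table~\ref{tab}. Other results for gradient descent assume a deficiency margin \cite{ACGH}, or give convergence to a minimizer among matrices of some undetermined rank \cite{NRT}. Small random initializations are treated for $N=2$ in \cite{YD,JCD}. Luo et al.\ \cite{Luo} treat them for $N=4$, with equal singular values, a balancing regularizer and a step size depending on $\alpha$. The picture of a flow that visits saddles of increasing rank was proposed and partly proved in \cite{LLL,Jacot}.

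We borrow several ideas. The equations for the product and its singular vectors extend those for the balanced flow in \cite{ACH,ACHL}. The quantity in Lemma~\ref{lem:align} is a localized form of the skew-Hermitian error, which was shown in \cite[Theorem 4]{Luo} to be monotone along the balanced flow and has a precursor in \cite{YD}. Lemma~\ref{lem:global} uses Cull's method of enveloping a map by a linear fractional involution \cite{Cull}. The new ingredient is a way to control the imbalance separately at the scale of each singular value.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values are in decreasing order. We put $x_+=\max(x,0)$ and $a\wedge b=\min(a,b)$. Difference quotients with vanishing denominator are read as limits.

\section{The Dynamics of Gradient Descent}

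\subsection{Identical Initialization}\label{sec:id}

By induction, as in \cite[Lemma 2.1]{CGMR}, all factors equal $V\diag(d_i(k))V^\top$, where
\begin{equation}\label{eq:scalar}
d_i(k+1)=d_i(k)\big(1-\eta d_i(k)^{N-2}(d_i(k)^N-\lambda_i)\big),\qquad d_i(0)=\alpha .
\end{equation}
For $\lambda=\lambda_i>0$, put $x_k=d_i(k)/\lambda^{1/N}$ and $h=\eta\lambda^{2-2/N}$. Then $x_{k+1}=g(x_k)$ with
\[
g(x)=x+hx^{N-1}(1-x^N),\qquad g(x)-1=(1-hS(x))(x-1),\qquad S(x)=\sum_{i=N-1}^{2N-2}x^i .
\]

\begin{lemma}\label{lem:global}
If $0<h\le2/N$, $x_0>0$ and $hx_0^{N-2}(x_0^N-1)<1$, then $x_k\to1$.
\end{lemma}

\begin{proof}
Let $m=3(N-1)$, $x>0$, $u=x-1\ne0$ and $u'=g(x)-1$. If $mu<1$, Bernoulli's inequality gives
\[
x^i\le1+\frac{iu}{1-iu}<1+\frac{iu}{1-mu}\qquad(N-1\le i\le2N-2).
\]
These exponents have mean $m/2$, so $hS(x)-1<1/(1-mu)$.

Define $E(u)=u$ for $u\ge0$ and $E(u)=|u|/(1+m|u|)$ for $u<0$. We claim that $E(u')<E(u)$. This is clear if $uu'\ge0$, since then $|u'|<|u|$. If $u'<0$ and $mu\ge1$, then $E(u')<1/m\le E(u)$. In the remaining case $u'$ lies strictly between $0$ and $-u/(1-mu)$, and $E(-u/(1-mu))=E(u)$.

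Let $\bar x=\max(x_0,1+1/m)$. On $(0,1)$ we have $x<g(x)<1+1/m$. On $[1,\bar x]$ we have $0<g(x)\le x$: the increasing function $hx^{N-2}(x^N-1)$ is less than $1$ at $x_0$, and at most $\exp(2/3)-1<1$ at $1+1/m$. The orbit therefore stays in a compact subset of $(0,\infty)$. Since $E$ is continuous and decreases strictly for $x\neq1$, the only limit point is $1$.
\end{proof}

To count iterations we use an approximate solution of Abel's equation $\mathcal T\circ g=\mathcal T+1$, namely
\[
\mathcal T(x)=\frac1h\int_{x_0}^x\frac{dy}{y^{N-1}(1-y^N)}+a_0\ln\frac x{x_0}+a_1\ln\frac{1-x^N}{1-x_0^N}.
\]

\begin{lemma}\label{lem:abel}
Let $0<h\le\frac1{2N}$ and $0<x_0<1$. Then $x_k$ increases to $1$, and $\mathcal T(x)=k+O_N(1)$ for all $k$ and all $x\in[x_k,x_{k+1}]$.
\end{lemma}

\begin{proof}
The first claim follows from $0<hS\le\frac12$ on $(0,1]$. For $x,t\in[0,1]$ put $s=hx^{N-2}(1-x^N)$, so that $g(x)=x(1+s)\le1$, and
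\[
J_t=\frac{1-x^N(1+ts)^N}{1-x^N}=1-thx^{2N-2}\sum_{i=0}^{N-1}(1+ts)^i\in[\tfrac12,1].
\]
For $0<x<1$ and $\tau\in[0,1]$ we have
\begin{equation}\label{eq:incr}
\mathcal T(x(1+\tau s))-\mathcal T(x)=\int_0^\tau\frac{dt}{(1+ts)^{N-1}J_t}+a_0\ln(1+\tau s)+a_1\ln J_\tau=O_N(1).
\end{equation}
Write the middle expression at $\tau=1$ as $1+\Delta(x,h)$. The function $\Delta$ is smooth on $[0,1]\times[0,\frac1{2N}]$. It vanishes at $h=0$ and, by the choice of $a_1$, at $x=1$. Hence $\Delta=O_N(h(1-x))$.

For $N=2$, the choice of $a_0$ makes $\Delta$ vanish at $x=0$ too, so $\Delta=O(hx)$. For $N\ge3$, the terms linear in $s$ cancel, so $\Delta=O_N(s^2+hx^{2N-2})=O_N(hx^{N-1})$. Together these bounds give $\Delta=O_N(g(x)-x)$. Summing along the orbit yields $\mathcal T(x_k)=k+O_N(1)$, and \eqref{eq:incr} covers the points in between.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:id}}

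Assume the conditions in (a). If $\lambda_i\le0$, the bracket in \eqref{eq:scalar} lies in $(0,1)$ whenever $0<d_i\le\alpha$, so $d_i(k)$ decreases to $0$. If $\lambda_i>0$, Lemma~\ref{lem:global} applies.

If \eqref{eq:threshold} fails, then $g'(1)=1-Nh<-1$ for $\lambda=\lambda_1$. Since $g$ is odd for even $N$, it follows that $|g(x)^N-1|>|x^N-1|$ whenever $x^N-1$ is small and nonzero. Convergence thus forces $d_1(k)^N=\lambda_1$ for some $k$. Each $d_1(k)$ is a non-constant polynomial in $\alpha$, so this happens for at most countably many $\alpha$.

Part (b) is Lemma~\ref{lem:abel} at $x=(1-\varepsilon)^{1/N}$. \qed

\subsection{Perturbed Identical Initialization}\label{sec:pert}

The proof of Theorem~\ref{thm:main} rests on three properties that support each other.
\begin{itemize}
\item If the drift of the imbalance is small relative to each singular value, then $W$ follows a closed differential equation up to an integrable error (Lemma~\ref{lem:motion}).
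\item Along this equation, a singular value above the initial scale has aligned left and right singular vectors, and cannot shrink by more than a constant factor (Lemmas~\ref{lem:growth} and~\ref{lem:align}).
\item If no singular value shrinks much, then drift created in large directions does not reach the small ones (Lemma~\ref{lem:drift}).
\end{itemize}
A continuity argument closes the circle.

Multiplying $W_N$ from the left and $W_1$ from the right by orthogonal matrices, we may assume $\Wh=\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. This preserves \eqref{eq:GD} and \eqref{eq:init2}. Let $r$ be the rank of $\Sigma$, and put $\sigma=\sigma_r$, $|x|_\Sigma=|\Sigma^{1/2}x|$ and $\delta=\alpha^2-(\alpha-\beta)^2$.

We use a large parameter $K\ge2$ and a small parameter $\zeta$, and we choose $\eta_0$ last. \emph{Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, as well as $c_1$ and $C_1$, depend only on $N,n,\beta/\alpha,\Sigma$.} In particular they do not depend on $\alpha,\eta,\eta_0,K,\zeta$ or on time. Thus $\delta\asymp\alpha^2$.

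Place the $k$-th iterate at time $t_k=\eta k$ and interpolate the factors linearly. From now on all quantities are functions of $t\ge0$. Put
\[
R=\Sigma-W,\quad A_m=W_N\cdots W_{N-m+1},\quad B_l=W_l\cdots W_1,\quad G_j=A_{N-j}^\top RB_{j-1}^\top,\quad G^2=\sum_j\|G_j\|_F^2,
\]
with $A_0=B_0=I$. Then $\dot W_j=G_j(t_k)$ on $(t_k,t_{k+1})$. Since $W$ is piecewise polynomial in $t$, it has a piecewise analytic singular value decomposition \cite{BBMN}
\[
W=U\omega V^\top=\sum_a\omega_au_av_a^\top,\qquad\omega_1\ge\dots\ge\omega_n\ge0.
\]
We write $R_{ab}=u_a^\top Rv_b$, $\dot W_{ab}=u_a^\top\dot Wv_b$ and $\rho_{ab}=u_a^\top\Sigma v_b$. Then $\dot\omega_a=\dot W_{aa}$ almost everywhere, $R_{aa}=\rho_{aa}-\omega_a$, and $R_{ab}=\rho_{ab}$ for $a\ne b$. Define $p_a\ge0$, $q_a$ and $\theta_{ab}$ by
\[
\omega_a=p_aq_a^{N-1},\qquad q_a=\sqrt{p_a^2+\delta}\gtrsim\alpha,\qquad\theta_{ab}=\min(q_a/q_b,\,q_b/q_a),
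\]
and let $p,q$ be the corresponding diagonal matrices. Note that $q_{a\wedge b}=\max(q_a,q_b)$ and $\theta_{ac}\theta_{cb}\le\theta_{ab}$.

Put $P_m=A_mA_m^\top$ for $0\le m<N$, put $P_N=WW^\top+\delta P_{N-1}$, and define
\[
\Gamma_m=I+\gamma_m=q^{-m}U^\top P_mUq^{-m}.
\]
Then $\gamma_0=0$ and $\gamma_N=\delta q^{-1}\gamma_{N-1}q^{-1}$. All $\gamma_m$ vanish if the norms in \eqref{eq:init2} are zero and $t=0$. We measure them by
\[
e_a=\max_{m,\,b,\,c\ge a}\ \frac{q_c}{q_a}\,\frac{|\gamma_{m,cb}|}{\theta_{cb}},\qquad e_*=\max_m\|q^{-1}\gamma_mq\|_F\asymp\max_ae_a .
\]
By definition, $|\gamma_{m,ab}|\le\theta_{ab}\min(e_a,e_b)$, and $q_ae_a$ is non-increasing in $a$. Finally, let $w_a=u_a-v_a$, $\hq_a=\max(q_a,K\alpha)$ and
\[
\chi_a=\min\Big(q_a^{N-2}\|R\|_F,\frac G{q_a}\Big),\quad\hat\chi_a=\chi_a\one_{q_a>K\alpha},\quad\xi=\eta G+\sum_ae_a\chi_a,\quad\Theta=\sum_a\frac{p_a^2|w_a|_\Sigma^2}{\hq_a^2}.
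\]
Here $\chi_a$ will bound the speed of the $a$-th singular direction, $\xi$ is an error rate, and $\Theta$ measures misalignment. We call $T<\infty$ \emph{admissible} if on $[0,T]$
\begin{equation}\label{eq:boot}
e_*\le\zeta,\qquad\int_0^t\xi\le\zeta,\qquad\Theta\le\frac\sigma{16},\qquad\|R\|_F\le\|R(0)\|_F+1 .
\end{equation}
\emph{In Lemmas~\ref{lem:static}--\ref{lem:drift}, $T$ is admissible and all times lie in $[0,T]$.} In particular $\|R\|_F,q_1\lesssim1$, and the Neumann series gives
\begin{equation}\label{eq:neumann}
|(\Gamma_m^{-1}-I)_{ab}|\lesssim\theta_{ab}\min(e_a,e_b).
\end{equation}

To each hidden layer $j\in\{1,\dots,N-1\}$, with $m=N-j$, we attach
\[
H=W_jW_j^\top+\delta\one_{j=1}I,\quad D=H-W_{j+1}^\top W_{j+1},\quad Z=\begin{pmatrix}W_{j+1}\\W_j^\top\end{pmatrix},\quad X=A_{m-1}^\top RB_{j-1}^\top,\quad Y=A_m^\top Uq^{-m},
\]
suppressing the index $j$. The matrix $D$ is the drift of the imbalance. Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $H$, chosen measurably in $t$, with eigenvalues $s_1^2\ge\dots\ge s_n^2$. Let $y_a$ and $y_a^*$ be the columns of $Y$ and of $Y^{-\top}=Y\Gamma_m^{-1}$. From the definitions and $W_{j+1}=A_{m-1}^{-1}A_m$ we get
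\begin{gather}
A_m=Uq^mY^\top,\qquad B_j=Y^{-\top}pq^{j-1}V^\top,\label{eq:AB}\\
Y^\top Y=\Gamma_m,\qquad Y^\top HY=q\Gamma_{m+1}q,\qquad Y^\top W_{j+1}^\top W_{j+1}Y=\Gamma_mq\Gamma_{m-1}^{-1}q\Gamma_m .\label{eq:gram}
\end{gather}

\begin{lemma}\label{lem:static}
At every time and in every hidden layer:
\begin{enumerate}[label=(\roman*)]
\item $s_a=(1+O(\zeta))q_a$, $Z^\top Z\preceq C_1H$ and $|Zy_a|+|Zy_a^*|\lesssim q_a$. All factors have norm $O(1)$.
\item $q_{a\wedge b}^{N-1}|R_{ab}|\lesssim G$, \ $q_{a\wedge b}^{N-2}|R_{ab}|\lesssim\chi_{a\wedge b}$ \ and \ $\|X\|^2\lesssim G$.
\item $|x_c^\top y_a|+|x_c^\top y_a^*|\lesssim\theta_{ac}(e_a+\one_{\theta_{ac}>1/2})$.
\item $e_a\lesssim\max|y_c^\top Dy_b|/(q_aq_b)$, where the maximum is over all hidden layers, all $b$ and all $c\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $F=q^{-1}\gamma_mq=O(\zeta)$. By \eqref{eq:gram}, the matrices $Y$, $H^{1/2}Yq^{-1}$ and $W_{j+1}Yq^{-1}$ have Gram matrices $\Gamma_m$, $\Gamma_{m+1}$ and $(I+F)\Gamma_{m-1}^{-1}(I+F)^\top$. All three equal $I+O(\zeta)$. This gives the claims; for $y_a^*$ use also \eqref{eq:neumann} and $\theta_{ab}q_b\le q_a$.

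(ii) Inserting \eqref{eq:AB} into $G_1$ and $G_N$ gives $G\gtrsim(q_a^{N-1}+p_bq_b^{N-2})|R_{ab}|$. If $q_b^2\ge2q_a^2$, then $p_b^2\ge q_b^2/2$. This proves the first two bounds. By \eqref{eq:AB} again, $\|X\|\lesssim\max_{a,b}q_a^{m-1}|R_{ab}|q_b^{j-1}\lesssim\max_a\chi_a$. Finally $\chi_a^2\le q_a^{N-3}\|R\|_FG\lesssim G$, because $N\ge3$.

(iii) Test the vector $H^{-1/2}(H-q_a^2I)y_a$ against the almost orthonormal basis $H^{1/2}y_b/q_b$. The inner products are $q_a\gamma_{m+1,ba}-q_a^2\gamma_{m,ba}/q_b=O(q_ae_a)$. Hence $(s_c^2-q_a^2)\,x_c^\top y_a=O(q_ae_as_c)$. This proves the bound for $y_a$ if $\theta_{ac}\le\frac12$, and otherwise that bound is trivial. The bound for $y_a^*$ follows from \eqref{eq:neumann} and $\theta_{cb}\theta_{ba}\le\theta_{ca}$.

(iv) Fix $c$, and let $e=\max_{m,b}|\gamma_{m,cb}|/\theta_{cb}$. Let $\Xi$ be the maximum of $|y_c^\top Dy_b|/(q_cq_b)$ over all layers and all $b$. By \eqref{eq:gram},
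\[
q^{-1}Y^\top DYq^{-1}=\Gamma_{m+1}-(I+F)\Gamma_{m-1}^{-1}(I+F)^\top=\gamma_{m+1}+\gamma_{m-1}-F-F^\top+F\,O(\zeta)+\gamma_{m-1}O(\zeta).
\]
Row $c$ of the last two terms is $O(\zeta e)$. For fixed $b$, the numbers $z_m=|\gamma_{m,cb}|$ therefore satisfy
\[
(\theta_{cb}+\theta_{cb}^{-1})z_m\le z_{m-1}+z_{m+1}+\Xi'\quad(1\le m<N),\qquad z_0=0,\qquad z_N\le z_{N-1},
\]
where $\Xi'=\Xi+C_1\zeta e$. Since $\theta_{cb}+\theta_{cb}^{-1}\ge2$, downward induction gives $z_m-z_{m-1}\le(N-m)\Xi'$, so $z_m\le N^2\Xi'$. Inserting this on the right gives $z_m/\theta_{cb}\le(2N^2+1)\Xi'$. Thus $e\lesssim\Xi+\zeta e$, and $e\lesssim\Xi$ for small $\zeta$. Now multiply by $q_c/q_a$ and maximize over $c\ge a$.
\end{proof}

We next derive the equation for $W$. Its coefficients are
\[
Q_{ab}=\frac{\omega_a^2-\omega_b^2}{p_a^2-p_b^2}=q_a^{2N-2}+p_b^2\sum_{l=1}^{N-1}q_a^{2(N-1-l)}q_b^{2(l-1)} .
\]

\begin{lemma}\label{lem:motion}
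We have $\dot{\mathcal L}\le-G^2/2$, and $G\asymp G(t_k)$ on $[t_k,t_{k+1}]$. There is a constant $\vartheta\in(0,1)$ with $\int_0^T(G+G^{1-\vartheta})\lesssim1$. Moreover, with $\mathcal X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$,
\begin{equation}\label{eq:motion}
\dot Z=(\mathcal X+O(\eta G))Z,\qquad\dot W_{ab}=Q_{ab}R_{ab}+O(\xi\,q_{a\wedge b}^N).
\end{equation}
\end{lemma}

\begin{proof}
The factors stay in a fixed ball, on which $\nabla\mathcal L$ is Lipschitz. During one step the gradient therefore changes by $O(\eta G(t_k))$, which gives the first two claims.

The \L ojasiewicz inequality \cite{Loj} states that near any point $z_0$ a real analytic function satisfies $|\nabla\mathcal L|\ge c|\mathcal L-\mathcal L(z_0)|^\mu$ for some $c>0$ and $\mu\in(0,1)$. Covering the ball by finitely many such neighborhoods gives a finite set $\mathcal V\subset\R$ and $\mu<1$ with $G\gtrsim\operatorname{dist}(\mathcal L,\mathcal V)^\mu$. Choose $\vartheta\in(0,1)$ with $\mu(1+\vartheta)<1$. Then
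\[
\int_0^TG\lesssim\int_0^TG^{1-\vartheta}\lesssim\int_0^{\mathcal L(0)}\operatorname{dist}(v,\mathcal V)^{-\mu(1+\vartheta)}\,dv\lesssim1 .
\]

Since $G_{j+1}=XW_j^\top$ and $G_j=W_{j+1}^\top X$, we have
\begin{equation}\label{eq:Zstep}
Z(t_k+\tau)=(I+\tau\mathcal X(t_k))Z(t_k),\qquad0\le\tau\le\eta .
\end{equation}
So $\dot Z=\mathcal X(t_k)(I+\tau\mathcal X(t_k))^{-1}Z$. The formula for $\dot Z$ follows from $\|X-X(t_k)\|\lesssim\eta G$ and $\|X(t_k)\|^2\lesssim G$.

In particular $\dot W_j=G_j+Z^\top O(\eta G)$ for $j<N$, and $\dot W_N=G_N+O(\eta G)Z$ with the $Z$ of layer $N-1$. Insert this into $\dot W=\sum_jA_{N-j}\dot W_jB_{j-1}$. By \eqref{eq:AB} and Lemma~\ref{lem:static}(i), the remainders contribute $O(\eta Gq_{a\wedge b}^N)$ to $\dot W_{ab}$. The main terms add up to $\sum_{m+l=N-1}P_mRB_l^\top B_l$, where
\[
U^\top P_mU=q^m\Gamma_mq^m,\qquad V^\top B_l^\top B_lV=pq^{l-1}\,\Gamma_{m+1}^{-1}\,pq^{l-1}\quad(l\ge1).
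\]
Replacing every $\Gamma$ by $I$ gives $Q_{ab}R_{ab}$. The replacement of $\Gamma_m$ matters only for $m\ge1$. With $i=c\wedge d$, it changes the $(a,b)$ entry by at most a constant times
\[
\sum_{c,d}q_a^mq_c^m\,\theta_{ac}e_c\,|R_{cd}|\,\theta_{db}\,q_d^lq_b^l\lesssim q_{a\wedge b}^{N-1}\sum_{c,d}\theta_{ac}\theta_{db}\,q_ie_i\chi_i\lesssim q_{a\wedge b}^N\,\xi .
\]
Here we used $q_ce_c\le q_ie_i$, Lemma~\ref{lem:static}(ii), and $\theta_{ac}\theta_{db}q_i\le q_{a\wedge b}$. The replacement of $\Gamma_{m+1}^{-1}$ occurs only for $l\ge1$. It is bounded in the same way, with $e_d$ in place of $e_c$.
\end{proof}

We will differentiate spectral functions of $W$. For $g\in C^1(\R)$, the map $\mathcal W\mapsto g(\mathcal W)$ on symmetric matrices is $C^1$, and its derivative multiplies the entries in an eigenbasis by the divided differences of $g$ \cite[Section V.3]{Bhatia}. We apply this to $\mathcal W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, which has eigenvalues $\pm\omega_a$ and eigenvectors $(u_a,\pm v_a)/\sqrt2$. For odd $g$, the derivative of $Ug(\omega)V^\top$ in a direction $E$ then has the entries
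\begin{equation}\label{eq:DK}
\frac{g(\omega_a)-g(\omega_b)}{\omega_a-\omega_b}\,\frac{E_{ab}+E_{ba}}2+\frac{g(\omega_a)+g(\omega_b)}{\omega_a+\omega_b}\,\frac{E_{ab}-E_{ba}}2
\end{equation}
in the bases $U,V$. We also use the elementary bound
\begin{equation}\label{eq:dd}
\frac{\omega_a\pm\omega_b}{p_a\pm p_b}\ge\tfrac12\,q_{a\wedge b}^{N-1}.
\end{equation}

\begin{lemma}\label{lem:time}
Let $\Pi_0$ be the orthogonal projection onto $\ker\Sigma$. Then $|\Pi_0u_a|\lesssim\alpha/q_a$. Moreover,
\begin{equation}\label{eq:decay}
\|R(t)\|_F\lesssim\exp\big(-c_1(t-C_1\alpha^{2-N})_+\big)+\one_{r<n}\,\alpha^N\exp(-c_1\alpha^{2N-2}t),
\end{equation}
and consequently $\int_0^T\|R\|_F\lesssim\alpha^{2-N}$.
\end{lemma}

\begin{proof}
During a step, $\Pi_0W_N$ is multiplied from the right by $I-\tau B_{N-1}(t_k)B_{N-1}(t_k)^\top$, which has norm at most $1$. Hence $\|\Pi_0W_N\|\le2\alpha$. Since $W_NW_N^\top=Uq\Gamma_1qU^\top$, we get $\|qU^\top\Pi_0\|\lesssim\alpha$. This proves the first claim. By the min-max principle it also gives $q_a\lesssim\alpha$ for $a>r$.

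Let $\varphi(s)=s/(|s|+\alpha)$ and $\varphi_a=\varphi(p_a)$, and consider the bounded potential
\[
\Psi=\langle\Sigma,U\varphi(p)V^\top\rangle-\sum_a\int_0^{p_a}s(s^2+\delta)^{\frac{N-1}2}\varphi'(s)\,ds .
\]
Differentiate it using \eqref{eq:DK}. The second term turns the diagonal coefficients $\rho_{aa}$ into $R_{aa}$, so
\[
\dot\Psi=\frac14\sum_{a,b}\sum_\pm\frac{\varphi_a\mp\varphi_b}{\omega_a\mp\omega_b}(R_{ab}\pm R_{ba})(\dot W_{ab}\pm\dot W_{ba}).
\]
Since $p_a+\alpha\asymp q_a$, we have $\alpha q_{a\wedge b}^{-2}\lesssim\frac{\varphi_a\mp\varphi_b}{p_a\mp p_b}\lesssim q_{a\wedge b}^{-1}$. With \eqref{eq:dd} this gives
\[
\frac{\varphi_a\mp\varphi_b}{\omega_a\mp\omega_b}\lesssim q_{a\wedge b}^{-N},\qquad Q_{ab}\frac{\varphi_a\mp\varphi_b}{\omega_a\mp\omega_b}=\frac{\omega_a\pm\omega_b}{p_a\pm p_b}\cdot\frac{\varphi_a\mp\varphi_b}{p_a\mp p_b}\gtrsim\alpha q_{a\wedge b}^{N-3}\gtrsim\alpha^{N-2}.
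\]
By \eqref{eq:motion}, $\dot\Psi\ge c_1\alpha^{N-2}\|R\|_F^2-C_1\xi$, so $\int_0^T\|R\|_F^2\lesssim\alpha^{2-N}$. As $\|R\|_F$ is non-increasing, there is $T_0\asymp\alpha^{2-N}$ such that $\|R\|_F\le\sigma/4$ for $t\ge T_0$.

For such $t$ we have $\omega_r\ge3\sigma/4$. By Lemma~\ref{lem:static}(ii), the first $r$ rows and columns of $(R_{ab})$ are $O(G)$. Split $(\rho_{ab})$ into blocks after index $r$. The block $\rho^{11}$ has smallest singular value at least $\sigma/2$, and the whole matrix has rank $r$. So $\rho^{22}=\rho^{21}(\rho^{11})^{-1}\rho^{12}=O(G)$, and therefore
\[
\|R\|_F\lesssim G+\one_{r<n}\,\alpha^N .
\]
Since $\dot{\mathcal L}\le-G^2/2$, the residual decays exponentially at a constant rate from $T_0$ on. If $r<n$, this lasts until it is $O(\alpha^N)$, which happens by a time $O(\alpha^{2-N})$. Afterwards we use $G\gtrsim\alpha^{N-1}\|R\|_F$ from Lemma~\ref{lem:static}(ii). This proves \eqref{eq:decay}.
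\end{proof}

It remains to show that every $T$ is admissible. Put $q_*=(\sigma/8)^{1/N}$.

\begin{lemma}\label{lem:growth}
If $K\alpha<q_a\le q_*$, then $R_{aa}\ge\sigma/8$. Moreover, for $\tau\le t$,
\begin{equation}\label{eq:growth}
\hq_a(\tau)\lesssim\hq_a(t),\qquad\int_\tau^T\frac{\hat\chi_a}{\hq_a}\lesssim\frac1{\hq_a(\tau)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $q_a>K\alpha$. Then $p_a^2\ge\frac34q_a^2$, so \eqref{eq:boot} gives $|w_a|_\Sigma^2\le\sigma/12$. For large $K$, Lemma~\ref{lem:time} gives $|u_a|_\Sigma^2\ge\sigma/2$. Hence $\rho_{aa}\ge|u_a|_\Sigma(|u_a|_\Sigma-|w_a|_\Sigma)\ge\sigma/4$, and the first claim follows from $\omega_a\le q_a^N$.

By \eqref{eq:motion} and $Q_{aa}\ge q_a^{2N-2}$, we have $\frac d{dt}q_a^2=2\omega_a\dot\omega_a/Q_{aa}=2\omega_aR_{aa}+O(\xi q_a^2)$. Therefore
\[
v(t)=\frac{\exp(-C_1\int_0^t\xi)}{\max(K\alpha,\min(q_a,q_*))}\asymp\frac1{\hq_a}\qquad\text{satisfies}\qquad\dot v\le-c_1q_a^{N-2}\,\one_{K\alpha<q_a<q_*}\,v
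\]
almost everywhere. The monotonicity of $v$ gives the first bound in \eqref{eq:growth}. Since $\chi_a\lesssim q_a^{N-2}$, integrating $\dot v$ bounds the part of the integral where $q_a<q_*$. On the remaining part, use $\chi_a\lesssim G$, $\int G\lesssim1$ and the first bound.
\end{proof}

The next lemma passes an estimate from one singular value to the following one, no matter how often the gap between them opens and closes. Fix $\tau_0\in[0,T]$. For $f\colon[\tau_0,T]\to[0,\infty)$, let $[f]_i$ be the infimum of the total masses of positive measures $\nu$ on $[\tau_0,T]$ such that
\[
f(t)\le\int_{[\tau_0,t]}\hq_i\,d\nu\qquad\text{for all }t .
\]
By \eqref{eq:growth} and Fubini's theorem,
\begin{equation}\label{eq:mass}
\sup\frac f{\hq_i}+\int_{\tau_0}^T\hat\chi_i\frac f{\hq_i}\lesssim[f]_i .
\end{equation}
We say that there is a \emph{gap at $i$} if $i=1$ or $\hq_{i-1}\ge2\hq_i$. In that case every $c<i$ satisfies $q_c\ge2q_i$, $\hq_c=q_c\asymp p_c$ and $\hat\chi_c=\chi_c$.

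\begin{lemma}\label{lem:cascade}
Let $f_1\ge\dots\ge f_n\ge0$ be functions on $[\tau_0,T]$, and fix $i$ and an integrable $g\ge0$. Suppose that on every interval with a gap at $i$, the function $f_i^2$ is absolutely continuous and $\frac d{dt}f_i^2\lesssim f_i\,\hq_i\,g$. Then
\[
[f_i]_i\lesssim[f_{i-1}]_{i-1}+\frac{f_i(\tau_0)}{\hq_i(\tau_0)}+\int_{\tau_0}^Tg,
\]
where the first term is absent for $i=1$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed set of times with $\hq_{i-1}\le2\hq_i$, taken to be empty for $i=1$. Let $\nu$ be a measure as in the definition of $[f_{i-1}]_{i-1}$. For $\tau\le\max\mathcal C$, let $\psi(\tau)$ be the first time in $\mathcal C\cap[\tau,T]$, and let $\nu'$ be the image of $\nu$ under $\psi$. By \eqref{eq:growth}, $\hq_{i-1}(\tau)\lesssim\hq_i(\psi(\tau))$. Hence, for $t'\in\mathcal C$,
\[
f_i(t')\le f_{i-1}(t')\lesssim\int_{[\tau_0,t']}\hq_i\,d\nu' .
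\]
Given $t$, let $t'$ be the last time in $\mathcal C\cap[\tau_0,t]$, or $t'=\tau_0$ if there is none. If $t'<t$, there is a gap at $i$ on $[t',t]$. In all cases $f_i(t)\le f_i(t')+C_1\int_{t'}^t\hq_ig$. So we may use a constant multiple of the sum of $\nu'$, $g\,dt$ and a point mass $f_i(\tau_0)/\hq_i(\tau_0)$ at $\tau_0$.
\end{proof}

We apply this lemma twice, first to the misalignment.

\begin{lemma}\label{lem:align}
If $1/K$ and $\zeta$ are below a constant depending only on $N,n,\beta/\alpha,\Sigma$, then $\Theta\le\sigma/32$.
\end{lemma}

\begin{proof}
Let $f_i^2=\sum_{a\ge i}p_a^2|w_a|_\Sigma^2$. We claim that, when there is a gap at $i$,
\begin{equation}\label{eq:claim}
\frac d{dt}f_i^2\lesssim f_i\Big(\alpha^{N-1}\|R\|_F+q_i\xi+q_i\sum_{c<i}\big(\chi_c|w_c|_\Sigma+\min(\chi_c,\,q_c^{N-2}|w_c|_\Sigma)\big)\Big).
\end{equation}
Locally, $f_i^2$ is a fixed linear functional of $g(\mathcal W)$. Here $g\in C^1$ vanishes on $(-\infty,0]$ and near $\omega_1,\dots,\omega_{i-1}$, and equals $p^2$, viewed as a function of $\omega$, from $0$ to slightly beyond $\omega_i$. So $f_i^2$ is a $C^1$ function of $W$. We bound its derivative in each of the two directions in \eqref{eq:motion}. We may assume that the $\omega_a$ are distinct and positive: otherwise we move them slightly with $U,V$ fixed, which leaves the off-diagonal $R_{ab}$ unchanged, and pass to the limit. In a direction $E$, first order perturbation theory gives, for $c\ne a$,
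\begin{equation}\label{eq:svd}
u_c^\top\dot u_a=\frac{\omega_aE_{ca}+\omega_cE_{ac}}{\omega_a^2-\omega_c^2},\qquad v_c^\top\dot v_a=\frac{\omega_aE_{ac}+\omega_cE_{ca}}{\omega_a^2-\omega_c^2}.
\end{equation}

\emph{The error direction $E_{ab}=O(\xi q_{a\wedge b}^N)$.} Write $f_i=\|\Sigma^{1/2}(U\phi V^\top-V\phi V^\top)\|_F$ with $\phi=\diag(p_a\one_{a\ge i})$. By \eqref{eq:DK} and \eqref{eq:svd}, the derivatives of $U\phi V^\top$ and $V\phi V^\top$ have entries bounded by
\[
\max_\pm\Big|\frac{\phi_a\pm\phi_b}{\omega_a\pm\omega_b}\Big|\,(|E_{ab}|+|E_{ba}|)\lesssim\xi q_i .
\]
For $a,b\ge i$ this follows from \eqref{eq:dd}, and for $a<i\le b$ from $\omega_a-\omega_b\gtrsim q_a^N$. So this direction contributes $O(f_iq_i\xi)$.

\emph{The main direction $E_{ab}=Q_{ab}R_{ab}$.} Here $\frac d{dt}p_a^2=2\omega_a(\rho_{aa}-\omega_a)$. Put
\[
h_{ac}=v_c^\top\Sigma w_a=O(|w_a|_\Sigma),\qquad z_{ac}=\rho_{ac}-\rho_{ca}=h_{ac}-h_{ca}.
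\]
We use $u_c=v_c+w_c$, first in \eqref{eq:svd} and then in $-\Sigma w_a=\sum_c(\rho_{ca}u_c-\rho_{ac}v_c)$. This gives
\begin{align*}
\dot w_a^\top\Sigma w_a&=\sum_{c\ne a}\frac{(\omega_a\rho_{ca}+\omega_c\rho_{ac})\,w_c^\top\Sigma w_a-(\omega_a-\omega_c)z_{ac}h_{ac}}{p_a^2-p_c^2},\\
-|\Sigma w_a|^2&=\rho_{aa}|w_a|_\Sigma^2+\sum_{c\ne a}\big(\rho_{ca}\,w_c^\top\Sigma w_a-z_{ac}h_{ac}\big).
\end{align*}
Eliminating $\rho_{aa}$ by the second identity, we obtain
\begin{equation}\label{eq:identity}
\frac12\frac d{dt}\big(p_a^2|w_a|_\Sigma^2\big)=-\omega_a|\Sigma w_a|^2-\omega_a^2|w_a|_\Sigma^2+\sum_{c\ne a}\big(\lambda_{ac}\,w_c^\top\Sigma w_a-\kappa_{ac}z_{ac}h_{ac}\big),
\end{equation}
where
\[
\lambda_{ac}=\frac{p_c^2\omega_a\rho_{ca}+p_a^2\omega_c\rho_{ac}}{p_a^2-p_c^2}=-\lambda_{ca},\qquad\kappa_{ac}=\frac{p_c^2\omega_a-p_a^2\omega_c}{p_a^2-p_c^2}=p_a^2\,\frac{\omega_a-\omega_c}{p_a^2-p_c^2}-\omega_a=\kappa_{ca}.
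\]
The ratio $\omega/p^2=q^{N-1}/p$ increases for $p^2\ge\delta$. So if $c<a$ and $\kappa_{ac}<0$, then $p_a^2<\delta$ and
\begin{equation}\label{eq:kappa}
|\kappa_{ac}|\le\omega_a\lesssim p_a\alpha^{N-1}.
\end{equation}

Sum \eqref{eq:identity} over $a\ge i$ and drop its first two terms. For a pair $i\le c<a$, the $\lambda$-terms cancel and the $\kappa$-terms add up to $-\kappa_{ac}z_{ac}^2$. This is either non-positive or, by \eqref{eq:kappa} and $p_a|z_{ac}|\lesssim f_i$, of size $O(\alpha^{N-1}\|R\|_Ff_i)$.

Now let $c<i\le a$. By Lemma~\ref{lem:static}(ii), $|\lambda_{ac}|\lesssim p_aq_a\chi_c$, so the $\lambda$-term is $O(f_iq_i\chi_c|w_c|_\Sigma)$. If $\kappa_{ac}<0$, the $\kappa$-term is again $O(\alpha^{N-1}\|R\|_Ff_i)$ by \eqref{eq:kappa}. Otherwise $0\le\kappa_{ac}\lesssim p_a^2q_c^{N-2}$, and the term is positive only if $h_{ac}$ lies between $0$ and $h_{ca}$. In that case $|z_{ac}|\le|h_{ca}|\lesssim|w_c|_\Sigma$. Since also $q_c^{N-2}|z_{ac}|\lesssim\chi_c$, the term is $\lesssim f_iq_i\min(\chi_c,q_c^{N-2}|w_c|_\Sigma)$. This proves \eqref{eq:claim}.

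\emph{Conclusion.} If $q_c\le q_*$, then $q_c^{N-2}\lesssim q_c^{N-2}R_{cc}\lesssim\chi_c$ by Lemma~\ref{lem:growth}. If $q_c>q_*$, then $\chi_c\lesssim G$. The minimum in \eqref{eq:claim} is therefore $\lesssim\chi_c|w_c|_\Sigma+G^{1-\vartheta}|w_c|_\Sigma^\vartheta$. As $|w_c|_\Sigma\lesssim f_c/\hq_c$ for $c<i$, Lemma~\ref{lem:cascade} applies with $\tau_0=0$ and
\[
g=\frac{\alpha^{N-2}\|R\|_F}K+\xi+\sum_{c<i}\Big(\hat\chi_c\frac{f_c}{\hq_c}+G^{1-\vartheta}\Big(\frac{f_c}{\hq_c}\Big)^{\vartheta}\Big).
\]
Using $f_i(0)\lesssim\alpha$, Lemmas~\ref{lem:motion} and~\ref{lem:time}, and \eqref{eq:mass}, we find
\[
[f_i]_i\lesssim K^{-1}+\zeta+\sum_{c<i}\big([f_c]_c+[f_c]_c^\vartheta\big).
\]
By induction, $[f_i]_i\lesssim(K^{-1}+\zeta)^{\vartheta^{i-1}}$. The claim follows from $\Theta\le\sum_i(f_i/\hq_i)^2$ and \eqref{eq:mass}.
\end{proof}

The second application tracks the drift created in a single step.

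\begin{lemma}\label{lem:drift}
If $K^2\eta_0$ is sufficiently small, then $e_*\lesssim K^2\eta_0$ and $\int_0^T\xi\lesssim K^N\eta_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: rotation of a hidden layer.} We show that
\begin{equation}\label{eq:Hdot}
|x_c^\top\dot Hx_b|\lesssim q_cq_b(\chi_c+\xi)\qquad(c\le b).
\end{equation}
We have $\dot H=\dot W_jW_j^\top+W_j\dot W_j^\top$. The remainder $Z^\top O(\eta G)$ in $\dot W_j$ contributes $O(q_cq_b\eta G)$, by Lemma~\ref{lem:static}(i). By \eqref{eq:AB} and Lemma~\ref{lem:static}(ii),
\[
G_jW_j^\top=A_m^\top RB_j^\top=\sum_{a,d}O(\chi_{a\wedge d})\,(q_ay_a)(q_dy_d^*)^\top .
\]
By Lemma~\ref{lem:static}(iii), the quantity $q_a(|x_c^\top y_a|+|x_c^\top y_a^*|)/q_c$ is $O(\min(1,q_a/q_c))$, and it is $O(e_a)$ if $q_a\ge2q_c$. The same holds with $b$ in place of $c$.

Test a summand against $x_c/q_c$ and $x_b/q_b$, in either order, and put $i=a\wedge d$. If $q_i\ge2q_c$, the result is $O(e_i\chi_i)=O(\xi)$. Otherwise it is $O(q_i\chi_i/q_c)=O(\chi_c)$, because $q_i\chi_i=\min(q_i^{N-1}\|R\|_F,G)$. This proves \eqref{eq:Hdot}.

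\emph{Step 2: a small direction was small at all earlier times.} Fix $t_k\le T$ and write $Z_k=Z(t_k)$. For $t\ge t_k$, define
\[
f_i^{(k)}(t)^2=\sum_{b\ge i}|Z_kx_b(t)|^2 .
\]
We omit $k$ in this step. Lemma~\ref{lem:static}(i) gives $f_i(t_k)\lesssim q_i(t_k)$. When there is a gap at $i$, the eigenvalues of $H$ are separated there as well. Differentiating the spectral projection and using \eqref{eq:Hdot} gives
\[
\frac d{dt}f_i^2=2\sum_{c<i\le b}\frac{x_c^\top\dot Hx_b}{s_b^2-s_c^2}\,\langle Z_kx_c,Z_kx_b\rangle\lesssim f_i\,\hq_i\sum_{c<i}(\hat\chi_c+\xi)\frac{f_c}{\hq_c}.
\]
Lemma~\ref{lem:cascade} with $\tau_0=t_k$, \eqref{eq:mass} and induction on $i$ yield $[f_i]_i\lesssim1$. Now $\hq_i\lesssim Kq_i$, and $\int\chi_i\one_{q_i\le K\alpha}\lesssim K^{N-2}$ by Lemma~\ref{lem:time}. Hence, uniformly in $k$,
\begin{equation}\label{eq:past}
\frac{f_i^{(k)}}{q_i}\lesssim K,\qquad\int_{t_k}^T\chi_i\frac{f_i^{(k)}}{q_i}\lesssim K^{N-1}.
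\end{equation}

\emph{Step 3: summing the drift.} With $J=\diag(I,-I)$ we have $D=\delta\one_{j=1}I-Z^\top JZ$ and $\mathcal XJ+J\mathcal X=0$. So \eqref{eq:Zstep} gives
\[
D(t_k+\tau)-D(t_k)=-\tau^2Z_k^\top\mathcal X(t_k)J\mathcal X(t_k)Z_k .
\]
By \eqref{eq:init2}, $\|D(0)\|\lesssim\eta_0\alpha^2$ and $|Z_0y|\gtrsim\alpha|y|$. Using $\|X\|^2\lesssim G$, we obtain for all vectors $y,y'$
\begin{equation}\label{eq:D}
|y^\top D(t)y'|\lesssim\sum_{t_k\le t}\pi_k|Z_ky||Z_ky'|,\qquad\pi_k=\eta^2G(t_k)+\eta_0\one_{k=0}.
\end{equation}
Lemma~\ref{lem:motion} shows that $\sum_{t_k\le T}\pi_k\lesssim\eta_0$.

Expand $y_c$ in the basis $(x_b)$. Lemma~\ref{lem:static}(iii) and \eqref{eq:past} give
\[
|Z_ky_c|\lesssim Kq_ce_c+\sum_{b:\,\theta_{bc}>1/2}f_b^{(k)}\lesssim Kq_c .
\]
Let $c\ge a$. Then $q_ce_c\le q_ae_a$. An index $b$ in the last sum satisfies either $b\ge a$, in which case $f_b^{(k)}\le f_a^{(k)}$, or $\theta_{ab}>\frac12$. Inserting these bounds into \eqref{eq:D} and Lemma~\ref{lem:static}(iv), we get
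\[
e_a\lesssim K^2\eta_0\,e_a+K\sum_{\text{layers}}\ \sum_{t_k\le t}\pi_k\sum_{b:\,\theta_{ab}>1/2}\frac{f_b^{(k)}}{q_b}.
\]
The first term on the right can be absorbed. Since $\chi_a\asymp\chi_b$ when $\theta_{ab}>\frac12$, the two bounds in \eqref{eq:past} give $e_a\lesssim K^2\eta_0$ and $\int_0^Te_a\chi_a\lesssim K^N\eta_0$. Finally, $\int_0^T\eta G\lesssim\eta_0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

The four quantities in \eqref{eq:boot} are continuous in $t$. Indeed, $e_*=\max_m\|S^{-m-1}P_mS^{1-m}-I\|_F$, where $S=UqU^\top\succ0$ is a continuous function of $WW^\top$. The function $\xi$ is locally bounded, and $\Theta$ is a linear functional of a continuous function of $\mathcal W$.

At $t=0$ we have $\Theta\lesssim K^{-2}$. The value $e_*(0)$ depends only on the matrices $W_j(0)/\alpha$ and on $\beta/\alpha$. It vanishes on the compact set where the norms in \eqref{eq:init2} are zero, so it tends to zero with $\eta_0$, uniformly in $\alpha$ and the $O_j$.

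Fix $K$ large and $\zeta$ small such that $\Theta(0)\le\sigma/32$ and Lemma~\ref{lem:align} applies. Then fix $\eta_0$ so small that $T=0$ is admissible and both bounds in Lemma~\ref{lem:drift} are at most $\zeta/2$. By Lemmas~\ref{lem:motion}, \ref{lem:align} and~\ref{lem:drift}, all inequalities in \eqref{eq:boot} are strict on $[0,T]$ whenever $T$ is admissible. The set of admissible $T$ is thus non-empty, closed and open in $[0,\infty)$. So every $T$ is admissible, and \eqref{eq:decay} gives \eqref{eq:main}.

For the converse, the factors start with norm at most $2\alpha$. They move with speed $O(\alpha^{N-1})$ as long as all their norms are at most $3\alpha$. This therefore remains true up to a time $c_0\alpha^{2-N}$. \qed

\section{Implicit Bias of Gradient Descent}\label{sec:bias}

The estimates of Section~\ref{sec:pert} now hold for all times, and $K$ is a fixed constant. By Lemma~\ref{lem:growth}, a singular value of intermediate size keeps the gradient away from zero. The trajectory has bounded length, so this can happen only during few iterations.

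\subsubsection*{Proof of Theorem~\ref{thm:bias}}

Part (a) follows from \eqref{eq:growth}, because $\hq_a^N\asymp\omega_a+\alpha^N$.

For (b), call $k$ \emph{regular} if $G(t_k)\le\varepsilon$. Since $\sum_k\eta G(t_k)\lesssim1$, all but $O(1/(\eta\varepsilon))$ iterations are regular. Fix a regular $k$, and let $L_k$ be the number of indices with $q_a>q_*$.

For $a>L_k$, either $q_a\le K\alpha$, or $q_a^{N-1}\lesssim q_a^{N-1}R_{aa}\lesssim\varepsilon$ by Lemmas~\ref{lem:growth} and~\ref{lem:static}(ii). In both cases
\begin{equation}\label{eq:small}
\omega_a\le\hq_a^N\lesssim\varepsilon\qquad(a>L_k).
\end{equation}
By \eqref{eq:growth}, an index with $q_a>q_*$ satisfies $\hq_a\gtrsim1$ at all later times. For small $c_0$ this is incompatible with \eqref{eq:small}. Hence $L_k$ is non-decreasing along the regular $k$.

For $a\le L_k$ we have $\omega_a\gtrsim1$, since $\alpha^N\le c_0$ is small. Lemma~\ref{lem:static}(ii) gives
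\[
\Sigma v_a=\omega_au_a+O(\varepsilon),\qquad\Sigma u_a=\omega_av_a+O(\varepsilon).
\]
Subtracting, we get $(\Sigma+\omega_aI)w_a=O(\varepsilon)$. So $u_a=v_a+O(\varepsilon)$ and $(\Sigma-\omega_aI)v_a=O(\varepsilon)$. The distinct eigenvalues of $\Sigma$ are separated by a constant. Thus $\omega_a$ is within $O(\varepsilon)$ of a positive eigenvalue, and $v_a$ is within $O(\varepsilon)$ of its eigenspace.

Project the $v_a$ onto these eigenspaces and orthonormalize within each of them. This gives orthonormal eigenvectors $v_a'=v_a+O(\varepsilon)$ of $\Sigma$. The matrix $M_k=\sum_{a\le L_k}\Sigma v_a'v_a'^\top$ is a truncation of rank $L_k$, and $W(t_k)=M_k+O(\varepsilon)$ by \eqref{eq:small}. \qed

\begin{remark}
At a regular $k$ with $M_k\ne0$, the effective rank $\|W(k)\|_*/\|W(k)\|$ differs from that of $M_k$ by $O(\varepsilon)$. It is thus close to one of finitely many levels determined by the singular values of $\Wh$. The theorem does not assert that $M_k$ is a best approximation of its rank, or that every rank occurs. For $\Wh=I$ and \eqref{eq:init}, for example, all singular values grow together.
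\end{remark}

\section{Discussion}\label{sec:disc}

For $N\ge3$, neither convergence with a fixed step size nor the monotone growth of the rank requires a symmetric ground truth. Gradient descent need not conserve the imbalance to accuracy $\alpha^2$, but it conserves it relative to each singular value, and this suffices.

Several questions remain. Our $\eta_0$ depends on $\beta/\alpha$ and on a \L ojasiewicz constant, and we do not know how close to the threshold \eqref{eq:threshold} it can be taken. One would also like to determine which truncations are visited, in terms of the singular vectors of $\Wh$. Finally, the identity \eqref{eq:identity} uses that all entries of $\Wh$ are observed, so matrix sensing will need a different source of alignment.

\end{document}
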